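# An Elementary Proof of Zero Duality Gap for Optimal Power Flow over Tree Networks with Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

Abstract— **Bose, Gayme, Low and Chandy showed that optimal power flow (OPF), with the sum of squared voltage magnitudes as its cost, has no duality gap on a tree of resistive and inductive lines when loads may be over-satisfied. We give a short proof that uses no strong duality theorem, rank bound or perturbation, and that needs neither of their hypotheses on the dual problem. A known planar construction merges two voltage profiles into one without raising the total injection at any bus. It follows that a least-squares solution of the primal constraints, with the cost capped at the dual value, has zero residual, since a nonzero residual would improve the dual value.**

## I. Motivation

The OPF problem asks for the cheapest bus voltages that respect the operating limits of a power network. Its constraints are indefinite quadratic inequalities, and even deciding feasibility is NP-hard on trees [1]. Much attention has therefore gone to convex relaxations [2], [3] and to the Lagrangian dual [4]. Bose, Gayme, Low and Chandy [5, Theorem 3.4] proved that the dual attains the primal value on a tree of resistive and inductive lines, once the lower bounds on the power injections are removed. They assumed that the dual is strictly feasible and has an optimal solution.

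Earlier proofs follow two routes. The first applies semidefinite duality and complementary slackness, and then the fact that a positive semidefinite matrix whose graph is a tree has nullity at most one. It is taken in [5]–[8]. Since entries of the dual matrix can vanish, [5] and [7] also pass through a sequence of perturbed problems.

The second route, due to Sojoudi and Lavaei [9], [10], gives the simplest proof we know. Low presents it in [11, Theorem 1 and Appendix VI-A]. It takes a solution of a conic relaxation, moves the entry belonging to each line until its $2\times2$ block has rank one, and assembles a voltage vector along the tree. This equates the primal problem with its relaxation. The conic duality theorem [12] then equates the relaxation with the dual. A real-valued precursor appears in [13] and a branch flow analogue in [14]. The recent papers [15], [16] extend exactness results by combining conditions on separate parts of a graph.

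In this paper we go directly from the dual value to a voltage vector that achieves it, and never solve a relaxation. We retain the planar move of [9]–[11], but need it only for a pair of voltage vectors. The rest is one minimization and one derivative. That step adapts the use of squared violations to produce multipliers [17] and to prove linear theorems of the alternative [18], [19]. The contribution is the proof, since the statement also follows from [11] and [12]. The saving over the second route is that the conic duality theorem is no longer needed. Section III-D states the extent of that saving.

Section II sets up the three optimization problems. Section III proves that their values agree, and Section IV concludes.

## II. Problem formulation

The buses are indexed by $[n]:=\{1,\dots,n\}$, and $j\sim k$ means that a line joins $j$ and $k$. That line has admittance $y_{kj}=y_{jk}=g_{kj}-\mathbf{i}b_{kj}$. The shunt admittances $y_{kk}$ are arbitrary complex numbers. A star denotes the conjugate transpose.

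*Assumption 1:* The network is a tree, and $g_{kj}\ge0$, $b_{kj}\ge0$ on every line.

In [5] both inequalities are strict. We use the following notation.

- $Y$: the admittance matrix, with $Y_{kk}=y_{kk}+\sum_{j\sim k}y_{kj}$, $Y_{kj}=-y_{kj}$ for $j\sim k$, and zeros elsewhere.
- $S_k(V)$: the complex power injected at bus $k$ under the voltages $V\in\mathbb{C}^n$,
$$S_k(V)=V_k(YV)_k^*=Y_{kk}^*|V_k|^2-\sum_{j\sim k}(g_{kj}+\mathbf{i}b_{kj})\,V_kV_j^*. \tag{1}$$
- $J_k,\Phi_k,\Psi_k$: the Hermitian matrices determined by
$$V^*J_kV=|V_k|^2,\qquad V^*\Phi_kV=\operatorname{Re}S_k(V),\qquad V^*\Psi_kV=\operatorname{Im}S_k(V).$$

Load over-satisfaction means that injections are bounded only from above. The constraints at bus $k$ are thus
$$V^*\Phi_kV\le\overline P_k,\qquad V^*\Psi_kV\le\overline Q_k,\qquad \underline W_k\le V^*J_kV\le\overline W_k,$$
with given real bounds. List the $m=4n$ pairs
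$$(\Phi_k,\overline P_k),\quad(\Psi_k,\overline Q_k),\quad(J_k,\overline W_k),\quad(-J_k,-\underline W_k),\qquad k\in[n],$$
as $(C_\ell,c_\ell)$, $\ell\in[m]$, and put $c:=(c_1,\dots,c_m)$. Let $C_0:=I$, the identity matrix, and write $q_\ell(V):=V^*C_\ell V$ for $\ell=0,\dots,m$. The problems of [5, Section III-C] then read as follows.

**Primal problem ($mP$):**
$$\underset{V\in\mathbb{C}^n}{\text{minimize}}\quad q_0(V)\qquad\text{subject to}\quad q_\ell(V)\le c_\ell,\quad \ell\in[m].$$

**Dual problem ($mDP$):**
$$\underset{x\in\mathbb{R}^m,\ x\ge0}{\text{maximize}}\quad -c^Tx\qquad\text{subject to}\quad A(x):=I+\sum_{\ell=1}^m x_\ell C_\ell\succeq0.$$

**Semidefinite relaxation ($mDDP$):**
$$\underset{W\succeq0}{\text{minimize}}\quad\operatorname{tr}W\qquad\text{subject to}\quad\operatorname{tr}(C_\ell W)\le c_\ell,\quad\ell\in[m].$$

Here $x$ collects the multipliers $(\overline\lambda,\overline\mu,\overline\gamma,\underline\gamma)$ of [5], and the slack variables of $mDDP$ have been eliminated. Denote the three optimal values by $p_*$, $d_*$ and $w_*$, in that order. An infeasible minimization has value $+\infty$.

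## III. Zero duality gap

The argument has three parts.

1) On any network, $d_*\le w_*\le p_*$.
2) On a tree, one voltage vector does at least as well as two vectors together.
3) As a consequence, some feasible voltage vector has cost at most $d_*$, whenever $d_*$ is finite.

### A. Bounds for a general network

If $V$ is feasible for $mP$, then $VV^*$ is feasible for $mDDP$ at the same cost. If $W$ is feasible for $mDDP$ and $x$ for $mDP$, then
$$\operatorname{tr}W\ \ge\ \operatorname{tr}(A(x)W)-c^Tx\ \ge\ -c^Tx .$$
Finally, $x=0$ is feasible for $mDP$. Hence
$$0\le d_*\le w_*\le p_*. \tag{2}$$

### B. Merging two voltage vectors on a tree

The construction below is that of [9]–[11], applied to a sum of two rank-one matrices.

*Lemma 3.1:* Under Assumption 1, for all $U,V\in\mathbb{C}^n$ there is an $X\in\mathbb{C}^n$ with
$$q_\ell(X)\le q_\ell(U)+q_\ell(V),\qquad \ell=0,\dots,m.$$

*Proof:* Let $\rho_k:=(|U_k|^2+|V_k|^2)^{1/2}$. For $j\sim k$, the point $z_{kj}:=U_kU_j^*+V_kV_j^*$ lies in the disc $|z|\le\rho_k\rho_j$, by the Cauchy–Schwarz inequality. Move it to the right until it meets the boundary circle. Since $z_{jk}=z_{kj}^*$, this gives $t_{kj}=t_{jk}\ge0$ with $|z_{kj}+t_{kj}|=\rho_k\rho_j$.

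Set $X_k:=\rho_ke^{\mathbf{i}\theta_k}$. Because the network is a tree, we can choose the angles outward from a root, one new angle per line, so that $X_kX_j^*=z_{kj}+t_{kj}$ on every line. Then $|X_k|^2=|U_k|^2+|V_k|^2$, which gives equality for the cost and the voltage constraints. By (1),
$$S_k(X)=S_k(U)+S_k(V)-\sum_{j\sim k}t_{kj}(g_{kj}+\mathbf{i}b_{kj}).$$
Real and imaginary parts give the remaining inequalities. ■

### C. Main result

*Theorem 3.2:* Under Assumption 1, the problems $mP$, $mDP$ and $mDDP$ have the same optimal value. If that value is finite, then $mP$ has an optimal solution.

*Proof:* By (2) we may assume $d_*<\infty$, and it suffices to find a feasible $V$ with $q_0(V)\le d_*$. Put $c_0:=d_*$ and $a_+:=\max\{a,0\}$. We seek a zero of
$$f(V):=\sum_{\ell=0}^m\big(q_\ell(V)-c_\ell\big)_+^2 .$$
This function is continuous, and its term $\ell=0$ tends to infinity with $\|V\|$. So it has a global minimizer $V$. Define
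$$r_\ell:=\big(q_\ell(V)-c_\ell\big)_+,\qquad r:=(r_1,\dots,r_m),\qquad H:=\sum_{\ell=0}^m r_\ell C_\ell .$$

Take $U\in\mathbb{C}^n$ and $t\in[0,1]$, and let $X$ be given by Lemma 3.1 for $\sqrt{t}\,U$ and $\sqrt{1-t}\,V$. Then
$$f(V)\le f(X)\le\sum_{\ell=0}^m\big(t\,q_\ell(U)+(1-t)\,q_\ell(V)-c_\ell\big)_+^2 .$$
The right side equals $f(V)$ at $t=0$, so its derivative there is nonnegative. As $a_+^2$ has derivative $2a_+$, this says that $U^*HU\ge V^*HV$ for every $U$. Scaling $U$ shows that $H\succeq0$, and taking $U=0$ shows that $V^*HV\le0$. Therefore
$$f(V)=\sum_{\ell=0}^m r_\ell\big(q_\ell(V)-c_\ell\big)=V^*HV-r_0d_*-c^Tr\ \le\ -r_0d_*-c^Tr. \tag{3}$$

If $x$ is feasible for $mDP$, then so is $x':=(x+r)/(1+r_0)$, because
$$A(x')=\frac{A(x)+H}{1+r_0}\succeq0 .$$
Hence $-c^Tx-c^Tr\le(1+r_0)d_*$. The supremum over $x$ gives $-c^Tr\le r_0d_*$, and (3) yields $f(V)=0$. ■

*Remark 1: Relation to the original statement.* Theorem 3.4 of [5] is the case in which $g_{kj},b_{kj}>0$ and $mDP$ is strictly feasible and attains its value. Whenever $d_*<\infty$, the matrix $VV^*$ from our proof is optimal for $mDDP$. It has rank exactly one if some $\underline W_k$ is positive.

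*Remark 2: Recovering the voltages.* The non-convex function $f$ serves only the proof. To compute an optimal voltage, write any optimal $W$ of $mDDP$ as $\sum_i u_iu_i^*$ and merge the vectors $u_i$ one at a time by Lemma 3.1. The result is feasible for $mP$ and has cost $\operatorname{tr}W=p_*$.

### D. Comparison with earlier proofs

Lemma 3.1 says that the family $(q_0,\dots,q_m)$ is convexlike in the sense of Fan [20]. A related convexity property of real quadratic forms with nonpositive off-diagonal entries underlies the theorems of the alternative in [21]. The inequality $U^*HU\ge V^*HV$ is the familiar optimality condition for a nearest point. Here that point exists because the cost is one of the residuals, so no closedness lemma or constraint qualification is required.

Compared with [5], the proof dispenses with semidefinite duality, complementary slackness, the minimum-rank lemma, the perturbed problems and the passage to a limit.

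Compared with [9]–[11], it dispenses with the relaxed optimizer, the partial matrices and the conic duality theorem, including the separation theorem and Slater condition on which that theorem rests. The facts we import are the Cauchy–Schwarz inequality, the existence of a minimum on a compact set, and $\operatorname{tr}(AW)\ge0$ for $A,W\succeq0$. The planar move itself is unchanged. If conic duality is counted as free, the earlier argument can be condensed to fewer lines than ours. The simplification we claim is in the complete argument, prerequisites included.

## IV. Conclusion

We have given an elementary proof that voltage-minimizing OPF with load over-satisfaction has zero duality gap on a tree of resistive and inductive lines. The network enters only through Lemma 3.1. There the tree makes the angle differences independent, while the signs of the admittances and the absence of lower bounds make a decrease in the injections harmless. The proof of Theorem 3.2 therefore applies unchanged to any other family of Hermitian constraints that satisfies the conclusion of that lemma. It makes no claim about meshed networks or two-sided injection limits.
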